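# REGULAR $r$-SINGULAR VECTOR TUPLES OF A GENERIC TENSOR: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Qi and Comon stated that, when the Segre variety is not $r$-defective, the normalized $r$-singular vector tuples of a generic tensor with nonzero singular value are finite in number and simple. We show that this fails for every $r\ge 2$, and give a short proof of a corrected theorem. For every $r$ and a generic complex tensor, the tuples have only finitely many sums, and the regular tuples (those whose terms have independent tangent spaces) are simple and finite in number. These two facts follow from the Nullstellensatz and implicit differentiation. The same computation reproves that a generic real tensor has a unique best nonnegative approximation of nonnegative rank at most $r$.

## 1. INTRODUCTION

Fitting a sum of $r$ decomposable tensors to a data tensor is a basic task in chemometrics, statistics and signal processing, often under nonnegativity constraints; see [7, 9]. The stationary points of the least squares fit are described by the $r$-singular vector tuples of Qi and Comon [11]. One would like to know whether these are finite in number and nondegenerate. We fix the terminology first, and then review what is known and what is proved here.

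**1.1. Definitions and notation.** Let $n\ge2$, $V_i=\mathbb C^{d_i}$ and $V=V_1\otimes\cdots\otimes V_n=\mathbb C^N$. The standard bilinear form and the associated contractions are written $\langle\,,\rangle$. A property holds for *generic* $T\in V$ if it holds off the zero set of some nonzero polynomial.

For $u=(u_{i,j})\in(V_1\times\cdots\times V_n)^r$, define the *terms* $D_j$, the *sum* $\varphi(u)$ and the space $W(u)$ by

$$D_j=u_{1,j}\otimes\cdots\otimes u_{n,j},\qquad \varphi(u)=\sum_{j=1}^rD_j,\qquad W(u)=\sum_{i,j}u_{1,j}\otimes\cdots\otimes V_i\otimes\cdots\otimes u_{n,j}.$$

Thus $W(u)$ is the image of the differential of $\varphi$, and it contains $\varphi(u)$.

**Definition 1** ([11]). A tuple $u$ of nonzero vectors is a *normalized $r$-singular vector tuple* of $T$, with *singular value* $\lambda$, if

$$\langle T-\lambda\varphi(u),\otimes_{k\ne i}u_{k,j}\rangle=0\ \text{ for all } i,j,\qquad \langle\varphi(u),\varphi(u)\rangle=1.\tag{1.1}$$

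The first condition means that $T-\lambda\varphi(u)\perp W(u)$. Hence $\lambda=\langle T,\varphi(u)\rangle$.

As in [11], tuples with the same terms $D_1,\dots,D_r$ are identified. To remove the scaling, choose one coordinate of each $u_{i,j}$ with $i\ge2$ and set it equal to $1$. We call this a *chart*. The remaining coordinates form a vector $x\in\mathbb C^R$, where

$$R=r\Big(\sum_i d_i-n+1\Big).$$

There are finitely many charts. Each tuple is represented in at least one of them, and at most once in each.

In a chart, the $N\times R$ Jacobian matrix $J(x)$ of $\varphi$ still has column space $W(u)$. Indeed, the frozen direction in $V_i$ is a combination of $u_{i,j}$ and the free directions, and the direction $u_{i,j}$ contributes $D_j$, which is also obtained by varying $u_{1,j}$. So (1.1) becomes the square system

$$J(x)^\top\big(T-\lambda\varphi(x)\big)=0,\qquad\langle\varphi(x),\varphi(x)\rangle=1.\tag{1.2}$$

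**Definition 2.** A normalized $r$-singular vector tuple is *simple* if the Jacobian matrix of (1.2) with respect to $(x,\lambda)$ is invertible at it. It is *regular* if $\dim W(u)=R$, that is, if $J(x)$ is injective.

Simplicity means that the solution is isolated and reduced, so it does not depend on the chart. For $r=1$ every tuple is regular.

By Terracini's lemma, the closure of the image of $\varphi$ has dimension $\max_u\dim W(u)$. The Segre variety $\mathbb PV_1\times\cdots\times\mathbb PV_n$ is *$r$-defective* if this number is less than $\min\{R,N\}$.

**1.2. Motivation.** The main theorem of [11] is its Theorem 21, which we restate in the form that its proof sets out to establish. All our comments refer to version 2 of that preprint.

**Claim 3** (Qi and Comon). *If the Segre variety is not $r$-defective and $T$ is generic, then the normalized $r$-singular vector tuples of $T$ with nonzero singular value are finite in number, and all are simple.*

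For $r=1$ this is due to Friedland and Ottaviani [3, Theorem 1]; see also [6]. The argument of [11] adapts their vector bundle method, through a stratification of the parameter space and an induction on $r$.

The shortest earlier route we know concerns only the points where the parametrization has maximal rank. There one forms the normal bundle and counts dimensions to get finiteness, as Draisma et al. do in [1, §2]. Simplicity then comes from Sard's theorem or generic smoothness, as in [10, §6] and [3, Theorem 4]. Related generic finiteness results for real semi-algebraic problems are in [2].

**1.3. Contributions.** Claim 3 cannot be proved at full strength, because it is false for every $r\ge2$ (Propositions 8 and 9). Theorem 11 replaces it. For generic $T$ and any $r$, finiteness holds for all tuples once they are counted by their sums, and the full conclusion of Claim 3 holds for the regular tuples. Regular tuples exist exactly when $R\le N$ and the Segre variety is not $r$-defective.

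The wording in [11] also admits a weaker reading, in which only the simple tuples are counted. Theorem 11 contains that statement too.

The finiteness and simplicity assertions are proved in Section 2 and the first two steps of Section 5. The proof uses no bundle, stratification, dimension count or Sard-type theorem, and it applies directly where the parametrization drops rank. Section 3 derives from the same lemma the uniqueness result of [11, 12] on nonnegative approximations.

The ingredients are classical. Differentiating over a function field is the mechanism behind generic smoothness in characteristic zero. Identity (2.2) below is the envelope formula, a real form of which is used in [11, Proposition 8], following [3]. Our contribution is to apply them directly to the Lagrangian of (1.1).

## 2. CRITICAL POINTS FOR GENERIC DATA

Let $t=(t_1,\dots,t_p)$ be indeterminates, and let $K$ be an algebraic closure of $\mathbb C(t)$. Since the characteristic is zero, each $\partial/\partial t_a$ extends to a derivation $\partial_a$ of $K$ [8, Ch. VIII, §5]. In other words, algebraic functions can be differentiated implicitly.

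**Lemma 4.** *If $P_1,\dots,P_s\in\mathbb C[t,z]$ have no common zero $z\in K^m$, then for generic $T\in\mathbb C^p$ the polynomials $P_k(T,z)$ have no common zero $z\in\mathbb C^m$.*

*Proof.* By the Nullstellensatz, the $P_k$ generate the unit ideal of $\mathbb C(t)[z]$. Clearing denominators gives $\sum_kQ_kP_k=\Delta(t)$ with $Q_k\in\mathbb C[t,z]$ and $0\ne\Delta\in\mathbb C[t]$. There is no common zero when $\Delta(T)\neq0$. $\square$

**Lemma 5.** *Let $g:\mathbb C^m\to\mathbb C$ and $\psi:\mathbb C^m\to\mathbb C^N$ be polynomial maps, and put*

$$L_T(z)=g(z)+\langle T,\psi(z)\rangle .$$

*Write $H$ for the Hessian matrix of $L_T$ and $\psi'$ for the Jacobian matrix of $\psi$. For generic $T$, all critical points $z,\tilde z$ of $L_T$ satisfy:*

1. *if $H(z)v=0$, then $\psi'(z)v=0$;*
2. *if $L_T(z)=L_T(\tilde z)$, then $\psi(z)=\psi(\tilde z)$;*
3. *if $L_T(z)=0$, then $\psi(z)=0$.*

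*Moreover, for every $T$, the function $L_T$ has finitely many critical values.*

*Proof.* A condition $w\ne0$ on a vector can be written as $\langle y,w\rangle=1$ with a new unknown $y$. So a failure of (1), (2) or (3) is a solution of a polynomial system. By Lemma 4, it suffices to prove the three statements over $K$, with $T=t=(t_1,\dots,t_N)$.

Let $z\in K^m$ satisfy $\nabla L_t(z)=\nabla g(z)+\psi'(z)^\top t=0$. Applying $\partial_a$ to this equation and to $L_t(z)$ gives

$$H(z)\,\partial_az+\psi'(z)^\top e_a=0,\tag{2.1}$$

$$\partial_a\big(L_t(z)\big)=\langle\nabla L_t(z),\partial_az\rangle+\psi_a(z)=\psi_a(z).\tag{2.2}$$

If $H(z)v=0$, multiply (2.1) on the left by $v^\top$. As $H(z)$ is symmetric, the $a$-th entry of $\psi'(z)v$ vanishes for every $a$. This proves (1). Both (2) and (3) are immediate from (2.2).

Now fix $T\in\mathbb C^N$ and take a single indeterminate $s$. The system $\nabla L_T(z)=0$, $L_T(z)=s$ has no solution over $\overline{\mathbb C(s)}$, since differentiating its last equation would give $0=1$. By Lemma 4, it has a complex solution for only finitely many $s\in\mathbb C$. $\square$

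## 3. UNIQUENESS OF NONNEGATIVE APPROXIMATIONS

As a first use of Lemma 5, we recover the uniqueness statement of [11, Propositions 8 and 9]; see also [12]. This section is not needed later.

**Proposition 6.** *Fix $r\geq1$. Every real tensor $T$ outside the zero set of some nonzero polynomial has a unique nearest point, in the Euclidean norm, among the sums of $r$ nonnegative decomposable tensors.*

*Proof.* A nearest point exists, as in [9]: along a minimizing sequence the sums are bounded, each term lies entrywise between $0$ and the sum, and the nonnegative decomposable tensors form a closed set.

Let $\psi(z)=\varphi(u)$, where the entries of $u$ are the squares of those of $z$. As $z$ ranges over real vectors, $\psi(z)$ ranges over the sums in question. Take $g=-\frac12\langle\psi,\psi\rangle$. For real $z$,

$$L_T(z)=\tfrac12\big(\|T\|^2-\|T-\psi(z)\|^2\big).$$

Any two nearest points therefore come from critical points of $L_T$ with the same critical value. By Lemma 5(2), they coincide. $\square$

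**Remark 7.** Positivity of $T$ cannot replace genericity, even for $r=1$, contrary to [11, Theorem 15]. The later paper [12] asserts uniqueness off a hypersurface, and we claim no novelty for the following example. Let $f=e_1+e_2\in\mathbb R^2$ and $T=e_1^{\otimes3}+e_2^{\otimes3}+\frac1{10}f^{\otimes3}$. A unique best nonnegative rank-one approximation would be invariant under exchanging $e_1$ and $e_2$, hence proportional to $f^{\otimes3}$. But $\langle T,f^{\otimes3}\rangle/\|f^{\otimes3}\|=2.8/\sqrt8<1.1=\langle T,e_1^{\otimes3}\rangle$, so a multiple of $e_1^{\otimes 3}$ is closer.

## 4. $r$-SINGULAR VECTOR TUPLES

Before stating the theorem, we show why Claim 3 has to be modified. Two observations will be used to construct tuples.

**(A)** Suppose a system of polynomial equations and inequations in $(T,z)$ is solvable for all $T$ in a nonempty Euclidean open subset of $\mathbb R^N$ or $\mathbb C^N$. Then it is solvable over $\mathbb C$ for generic $T$. Indeed, the set of $T$ for which it is solvable is constructible by Chevalley's theorem, and a Zariski dense constructible set contains a nonempty Zariski open set [5, Exercises II.3.18–19].

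**(B)** Suppose the $u_{i,j}$ are nonzero, $T-\varphi(u)\perp W(u)$, and $\langle\varphi(u),\varphi(u)\rangle=\lambda^2\ne0$. Dividing each $u_{1,j}$ by $\lambda$ leaves $W(u)$ unchanged, and so produces a normalized $r$-singular vector tuple with singular value $\lambda$.

The first counterexample splits one term into several. The same device is known to produce families of critical points for neural networks [4]; see also [13].

**Proposition 8.** *Let $r\ge2$. In every format, a generic $T$ has infinitely many normalized $r$-singular vector tuples with nonzero singular value that are not simple.*

*Proof.* For real $T\ne0$, maximize $\langle T,u_1\otimes\cdots\otimes u_n\rangle$ over real unit vectors. The maximum $\lambda$ is positive, and the Lagrange conditions are (1.1) with $r=1$. By (A), a generic $T$ has a normalized $1$-singular vector tuple $(u_1,\dots,u_n)$ with $\lambda\ne0$. Put $D=u_1\otimes\cdots\otimes u_n$.

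For any nonzero $c_1,\dots,c_r$ with $\sum_jc_j=1$, set $u_{1,j}=c_ju_1$, and $u_{i,j}=u_i$ for $i\ge2$. Neither the sum nor the space $W$ has changed, so (1.1) holds. The terms $(c_1D,\dots,c_rD)$ vary in a family of dimension $r-1$, so none of these solutions is isolated. $\square$

Excluding proportional terms, or requiring the sum to have rank exactly $r$, does not rescue the claim.

**Proposition 9.** *The Segre variety of $\mathbb C^2\otimes\mathbb C^2\otimes\mathbb C^2$ is not $2$-defective. Nevertheless, a generic $T$ in this space has infinitely many normalized $2$-singular vector tuples with nonzero singular value and with sum of rank $2$. They remain infinite in number if each term is taken up to a scalar.*

*Proof.* For the terms $e_1^{\otimes3}$ and $e_2^{\otimes3}$, the space $W$ contains all eight basis tensors. Since $R=N=8$, the variety is not $2$-defective.

Identify the last two factors with $2\times2$ matrices. We claim that a generic $T$ can be written as $T=a\otimes A+b\otimes B$, where

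$$\langle a,a\rangle=\langle b,b\rangle=1,\quad\langle a,b\rangle=\langle A,B\rangle=0,\quad\langle A,A\rangle\det A\ne0,\quad B\ne0.$$

For real $T$ near $e_1\otimes I+e_2\otimes e_1e_2^\top$, the Gram matrix of the two slices is near $\operatorname{diag}(2,1)$, and we take for $(a,b)$ an orthonormal eigenbasis near $(e_1,e_2)$. The claim then follows from (A).

The matrix $C=AB^\top$ is nonzero and has trace $\langle A,B\rangle=0$. So $C$ is not scalar, while $C^2$ is scalar by the Cayley–Hamilton theorem. For any $w\ne0$ that is not an eigenvector of $C$, the matrix $X=(w\;\;Cw)$ is invertible, and $X^{-1}CX$ has zero diagonal. Put $Y^\top=X^{-1}A$, and let $x_j,y_j$ be the columns of $X,Y$. Then

$$A=x_1y_1^\top+x_2y_2^\top,\qquad x_j^\top By_j=(Y^\top B^\top X)_{jj}=(X^{-1}CX)_{jj}=0.$$

The tuple with terms $a\otimes x_j\otimes y_j$ has sum $a\otimes A$, which has rank $2$. The residual $b\otimes B$ is orthogonal to $W$, because $\langle a,b\rangle=0$ and $x_j^\top By_j=0$. Now apply (B), and let $[w]$ vary in $\mathbb P^1$. $\square$

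**Remark 10.** The proof in [11] asserts the inequality $\operatorname{rank}E_q\ge\dim D_q$, in the notation of that paper. It says that the locus where $\dim W(u)=R-q$ has dimension at most $R-q$. However, the tuples with all terms proportional form a family of dimension $R/r+r-1$, on which $\dim W(u)=R/r$.

Here is the corrected statement.

**Theorem 11.** *Let $r\ge1$, and let $T\in V$ be generic.*

1. *The normalized $r$-singular vector tuples of $T$ have finitely many singular values, all nonzero. Tuples with the same singular value have the same sum. In particular, only finitely many sums occur.*
2. *Every regular normalized $r$-singular vector tuple of $T$ is simple, and $T$ has only finitely many simple ones.*
3. *$T$ has a regular normalized $r$-singular vector tuple if and only if $R\le N$ and the Segre variety is not $r$-defective.*

**Remark 12.** For $r=1$, the theorem gives Claim 3 without restriction. For any $r$, part (1) shows that an infinite set of tuples must contain infinitely many decompositions of a single tensor. So non-uniqueness of the decomposition, as in Propositions 8 and 9, is the only way finiteness can fail. Non-defectivity does not prevent it, since that hypothesis only concerns general sums.

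## 5. PROOF OF THEOREM 11

The solutions of (1.1) are the critical points of the Lagrangian

$$L_T(u,\lambda)=\langle T,\varphi(u)\rangle-\frac\lambda2\big(\langle\varphi(u),\varphi(u)\rangle-1\big).\tag{5.1}$$

Its restriction to a chart has the solutions of (1.2) as critical points. Both functions have the form required in Lemma 5, with $\psi=\varphi$ regarded as independent of $\lambda$. We take $T$ generic for (5.1) and for each of its finitely many restrictions.

*Proof of (1).* At a solution of (1.1), the critical value is $\langle T,\varphi(u)\rangle=\lambda$, and $\varphi(u)\neq0$. By Lemma 5, there are finitely many such values, each one determines $\varphi(u)$, and none is zero. $\square$

*Proof of (2).* Let $(x,\lambda)$ be a regular solution in a chart, and write $J=J(x)$ and $\varphi=\varphi(x)$. Up to scaling its last row, the Jacobian matrix of (1.2) is the Hessian

$$H=\begin{pmatrix}*&-J^\top\varphi\\-\varphi^\top J&0\end{pmatrix}.$$

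Suppose $(v,\mu)\in\ker H$. Lemma 5(1) gives $Jv=0$, so $v=0$ by regularity. Then $\mu J^\top\varphi=0$. But $J^\top\varphi\ne0$, because $\varphi$ lies in the column space of $J$ and $\langle\varphi,\varphi\rangle=1$. Hence $\mu=0$, and the solution is simple.

Simple solutions are isolated points of the algebraic set (1.2). Each of the finitely many charts therefore contains only finitely many of them. $\square$

*Proof of (3).* The condition on $r$ says exactly that $\max_u\dim W(u)=R$, so it is necessary.

Assume that it holds, and fix a chart. The conditions

$$\operatorname{rank}J(x)=R,\qquad u_{1,j}\ne0\ \text{ for all } j,\qquad\langle\varphi(x),\varphi(x)\rangle\ne0\tag{5.2}$$

define a nonempty Zariski open set, which contains a real point $x_0$. Put $T_0=\varphi(x_0)$.

The map $(x,T)\mapsto J(x)^\top(T-\varphi(x))$ vanishes at $(x_0,T_0)$. Its derivative in $x$ there is $-J(x_0)^\top J(x_0)$, which is invertible because $J(x_0)$ is real and injective. By the implicit function theorem, for every $T$ near $T_0$ this map has a zero $x$ satisfying (5.2). By (A), the same holds for generic $T$. Then (B) gives a regular normalized $r$-singular vector tuple. $\square$
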